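# The Optimization Landscape for Fitting a Low-Rank Tensor with Excess Rank: Traps at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a tensor is fitted by a sum of separable tensors, the terms sometimes diverge while the error stalls. The usual explanation is that no best approximation exists. We prove that this behavior also occurs for random, nearly orthogonal, exactly representable targets, and that a large excess of terms does not remove it. A random rank-2 tensor of order $d$ has, with probability at least $1/2-o(1)$, a trap for every fitting rank from $2$ to $cd/\log d$. The trap is an open set that no continuous descent can leave. Within it the squared error is at least about half the squared norm of the target, and both gradient flow and alternating least squares diverge. For random targets of large rank $R$, traps exist with probability tending to one for all fitting ranks from $R$ to $cRd/\log(Rd)$.

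**Key words.** Tensor Approximation, Alternating Least Squares (ALS), Canonical Tensor Format, swamps, diverging components

**AMS subject classifications.** 15A69, 37N30, 65K10

## 1. Introduction

Let $T$ be a real tensor with $d\ge3$ directions. We fit it by a sum of $r$ separable tensors and measure the error by

$$E=\Big\|T-\sum_{l=1}^rG_l\Big\|^2,\qquad G_l=\bigotimes_{j=1}^dG_{lj}.\tag{1}$$

This problem underlies numerical methods in high dimensions (e.g. [2]), where $d$ is large. Algorithms for it, such as Alternating Least Squares (ALS), are prone to long periods of slow progress called swamps [8], often with large terms that nearly cancel.

Divergence of the terms is well understood when (1) has no minimizer (e.g. [4, 7, 12]). When $T$ has an exact, well-conditioned representation, the theory is mostly positive. It includes local convergence of ALS [13], favorable landscapes for finding one term at a time (e.g. [5, 11]), and convergence of modified algorithms from random starts with enough excess rank (e.g. [1, 15]). Wang et al. [15] construct special symmetric targets with non-global local minima for all large $r$. As they note, those minima can be left without raising the error.

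Gong, Mohlenkamp, and Young [6] proposed understanding swamps through the rank-2 target

$$T=\bigotimes_{j=1}^d\begin{bmatrix}1\\0\end{bmatrix}+\zeta\bigotimes_{j=1}^d\begin{bmatrix}\cos\phi_j\\ \sin\phi_j\end{bmatrix}.\tag{2}$$

They analyzed $r=1$ and named the correct rank $r=2$ and the excess rank $r=3$ as the next cases. The work closest to ours is that of Paatero [10], who built two-term examples in which a degenerate region obstructs the path to the solution, and Mohlenkamp [9], who traced swamps to configurations where terms coalesce. The idea that a coalescing pair can obstruct an exactly solvable problem is theirs. Coalescing real nodes are also classical in approximation by exponential sums [3]. We have not found a result showing that such an obstruction persists under a large excess of rank, or that it does so for typical targets.

We prove both. A *trap*, defined in section 2, is a nonempty open set that no continuous descent can leave and in which the gradient flow and ALS satisfy $\max_l\|G_l\|\to\infty$.

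**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let the integers $M,R,n\ge2$ and $d\ge3$ satisfy*

$$n\log(MRd)\le c\,d\log M.$$

*Let $T=T_0+\dots+T_{R-1}$ with $T_m=\bigotimes_jv_{mj}$, where the $v_{mj}$ are independent and uniform on the unit sphere of $\mathbb R^M$. Let $R_-$ be the number of $m$ with $\langle T_0,T_m\rangle<0$. With probability at least $1-C/(MRd)$, for every $r$ with*

$$R\le r\le R-1+R_-(n-1),$$

*the error (1) has a trap on which $E\ge1-M^{-d/2}$.*

For these $r$ the global minimum of $E$ is zero. By symmetry $R_-$ is binomial with parameters $R-1$ and $1/2$. After adjusting $c$, we obtain the following.

- For $R=2$ and $d\to\infty$, with probability at least $1/2-o(1)$ there are traps for all $2\le r\le cd/\log d$.
- For $R\to\infty$, with probability tending to one there are traps for all $R\le r\le cRd/\log(Rd)$. If $M\ge Rd$, the range extends to $cRd$.

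In section 2 we define traps and derive their consequences for the dynamics.

In section 3 we fit a rank-2 target $A+B$ by a cluster of $r$ terms near $A$.

- We introduce coordinates that stay bounded when the terms diverge.
- We show that low error keeps the terms near a curve through $A$ and $B$. This is a nonlinear form of the transverse stability emphasized in [6].
- We show that the cluster is enclosed by a barrier and has no stationary point.

In section 4 we combine clusters to obtain a deterministic theorem for targets of any rank. It gives traps for (2) for every $2\le r\le d-1$ when $\zeta$ is small and negative. In section 5 we prove Theorem 1.

The main points to take from the analysis are as follows.

1. No amount of excess rank depending only on the rank of $T$ removes traps, even when that rank is two.
2. The mechanism is simple. The terms sit at positions $t_1,\dots,t_r<0$ on a curve that has $A$ at $0$ and $B$ at $1$. Fitting the part of $B$ visible from $A$ nearly fixes $\prod|t_l|$, while the remaining error increases with $\sum|t_l|$. Lowering the sum at fixed product drives the positions together, and the weights blow up.
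3. Our results concern the existence of traps. We give no lower bound on the chance that a random start falls into one, beyond its being positive. Rank-2 targets with $\langle A,B\rangle>0$ and larger values of $r$ remain open. We have not optimized the constants.

## 2. Analysis Framework

We regard $E$ as a function of the tuple $(G_1,\dots,G_r)$ of separable tensors. A tuple with nonzero terms is *stationary* if the gradient of $E$ with respect to the factors $G_{lj}$ vanishes. This does not depend on how the factors are scaled.

The gradient flow is taken in the factors. ALS cycles through the directions $j$, each time minimizing $E$ over $G_{1j},\dots,G_{rj}$.

**Definition 2.** A *trap* is a nonempty open set of tuples of the form $\mathcal V=\mathcal C\cap\{E<h\}$, with $\mathcal C$ closed, such that no tuple in $\mathcal V$ has a zero term or is stationary.

A trap on which $E$ stays away from its infimum consists of spurious valleys in the sense of [14]. The absence of stationary points is what forces divergence.

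**Lemma 3.** *Let $\mathcal V$ be a trap.*

1. *A continuous path that starts in $\mathcal V$, and along which $E$ does not increase, stays in $\mathcal V$.*
2. *The gradient flow and ALS, started in $\mathcal V$, stay in $\mathcal V$ and satisfy $\max_l\|G_l\|\to\infty$.*
3. *For all small $\lambda>0$, the regularized error $E_\lambda=E+\lambda\sum_l\|G_l\|^2$ has a local minimum in $\mathcal V$.*

*Proof.* Along a path as in part 1 we have $E<h$. The set of times at which the path lies in $\mathcal V$ is therefore both open and closed, which proves part 1.

The flow travels a distance at most $\sqrt{\tau h}$ in time $\tau$, so it exists for all time. It stays in $\mathcal V$ by part 1. Since $E$ is invariant under rescaling factors within a term, the flow conserves each $\|G_{li}\|^2-\|G_{lj}\|^2$. If the terms were bounded along a sequence of times tending to infinity, the factors would be too. There would then be an $\omega$-limit point in $\mathcal C\cap\{E<h\}$. Such a point is stationary, a contradiction.

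An ALS step minimizes a convex quadratic, so $E$ does not increase along the segment from the old factors to the new ones. Thus ALS stays in $\mathcal V$.

In $\mathcal V$ each step has a unique solution. Otherwise $\sum_lc_l\bigotimes_{i\ne j}G_{li}=0$ with, say, $c_1=1$. The path $G_{lj}-\tau c_lG_{1j}$, $0\le\tau\le1$, would then reach a zero term at constant error, contradicting part 1. Each step is therefore a continuous map $\mathcal V\to\mathcal V$.

Suppose a subsequence of the iterates is bounded. A further subsequence, taken at a fixed position in the cycle, converges to a point of $\mathcal V$. By continuity a full cycle from this point does not lower $E$. By uniqueness no step moves it, so it is stationary, again a contradiction.

For part 3, fix a point of $\mathcal V$ and take $\lambda$ so small that the value $h'$ of $E_\lambda$ there is below $h$. The set $\mathcal C\cap\{E_\lambda\le h'\}$ is compact, nonempty, and contained in the open set $\mathcal V$. A minimizer of $E_\lambda$ on it is a local minimum. ∎

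## 3. Fitting a Rank-2 Tensor with a Rank-$r$ Tensor

In subsections 3.1 and 3.2 we construct a closed set $\mathcal C$ of clusters. In subsection 3.3 we prove transverse stability, and in subsection 3.4 we use it to obtain a barrier. In subsection 3.5 we exclude stationary points.

### 3.1. Notation and Weights

Let $T=A+B$ with

$$A=\bigotimes_ja_j,\qquad B=z\bigotimes_j(a_j+b_j\beta_j),$$

where $a_j\perp\beta_j$ are unit vectors in a space of any dimension and $b_j>0$. Thus $z=\langle A,B\rangle$, and $b_j$ is the tangent of the angle in direction $j$.

Splitting each direction into $\mathbb Ra_j\oplus a_j^\perp$ splits a tensor $U$ into orthogonal blocks $U_S\in\bigotimes_{j\in S}a_j^\perp$, indexed by $S\subseteq\{1,\dots,d\}$. Set

$$b_S=\prod_{j\in S}b_j,\qquad\beta_S=\bigotimes_{j\in S}\beta_j,\qquad W_k=\sum_{|S|=k}b_S^2,\tag{3}$$

so that $B_S=zb_S\beta_S$.

Throughout this section we assume $1\le r\le d-1$, and that $z<0$ unless $r=1$. We also assume, for some $K\ge\max(d,100)$,

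$$K^{-1}\le b_j\le K,\qquad0<|z|\le K^{-40r},\qquad W_k\le KW_r\quad(k\le r).\tag{4}$$

We fix

$$\delta=K^{-6},\qquad\rho=K^{-37}.$$

The identity

$$(k+1)W_{k+1}=\sum_{|S|=k}b_S^2\sum_{j\notin S}b_j^2\tag{5}$$

gives $K^{-3}\le W_{k+1}/W_k\le K^3$ for $k<d$. The same bounds hold for the sums formed from any subset of more than $k$ directions.

Define the weights

$$N_k=\max\big(1,\sqrt{W_r/W_k}\big)\quad(0\le k\le r),\qquad N_k=\rho^{k-r}\quad(k>r).$$

By (4), $W_r\le W_kN_k^2\le KW_r$ for $k\le r$.

**Lemma 4.** *The ratios $N_{k+1}/N_k$ lie in $[K^{-2},1]$ for $k<r$ and equal $\rho$ for $k\ge r$. For $k\ge0$ and $0\le i\le r$,*

$$N_{k+i}N_{r-i}\le N_k,\qquad\text{and}\qquad N_{k+i}N_{r-i}\le K^2\rho N_k\quad\text{if }k\le r<k+i.\tag{6}$$

*Proof.* By Newton's inequalities $W_k$ is log-concave, so $N_0,\dots,N_r$ is log-convex. Its consecutive ratios are thus nondecreasing. They are at most $1$ because $N_r=1$, and at least $K^{-2}$ by (5).

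Since $\rho<K^{-2}$, the $i$ largest ratios of the whole sequence are those with indices $r-i,\dots,r-1$. Their product is $1/N_{r-i}$, which gives the first inequality. If $k\le r<k+i$, one of the $i$ ratios in $N_{k+i}/N_k$ equals $\rho$. The others have product at most $1/N_{r-i+1}\le K^2/N_{r-i}$. ∎

For polynomials $p=\sum_kp_kt^k$ and $u=\sum_{i<r}u_it^i$ with scalar or tensor coefficients, define

$$\|p\|_N=\sum_k\|p_k\|N_k,\qquad[u]=\sum_{i<r}\frac{\|u_i\|}{N_{r-i}}.$$

Lemma 4 gives $\|p\otimes u\|_N\le\|p\|_N[u]$.

### 3.2. Coordinates for a Cluster

We write the terms as

$$G_l=s_l\bigotimes_j\big(a_j+b_jy_j(t_l)\big),\qquad y_j(t)=t\big(\beta_j+u_j(t)\big).\tag{7}$$

Here $s_l,t_l\in\mathbb R$, each $u_j=\sum_{i<r}u_{ji}t^i$ has coefficients in $a_j^\perp$, and $\langle\beta_1,u_1(t)\rangle\equiv0$.

This form imposes no symmetry. Any separable $G_l$ with $s_l=\langle G_l,A\rangle\ne0$ is uniquely $s_l\bigotimes_j(a_j+b_jy_{lj})$ with $y_{lj}\perp a_j$. If the numbers $t_l=\langle\beta_1,y_{l1}\rangle$ are distinct and nonzero, interpolation determines the $u_j$. On this open set of tuples, $(s,t,u)$ are continuous coordinates.

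Define a functional on polynomials, its moments, and the node polynomial by

$$\nu(p)=\frac1z\Big(\sum_ls_lp(t_l)-p(0)\Big),\qquad\nu_k=\nu(t^k),\qquad q(t)=\prod_l(t-t_l)=\sum_{i=0}^rq_it^{r-i}.$$

Applying $\nu$ to $q$ and to $t^{k-r}q$ gives

$$q_r=-z\,\nu(q),\qquad\nu_k=-\sum_{i=1}^rq_i\nu_{k-i}\quad(k>r).\tag{8}$$

Let $y_S=\bigotimes_{j\in S}y_j$ and $U=A-\sum_lG_l$. Then $U_S=-zb_S\nu(y_S)$, and therefore

$$E=z^2\Big(D+H+\sum_{k>r}W_k\Big),\tag{9}$$

where

$$D=\sum_{|S|\le r}b_S^2\|\nu(y_S)-\beta_S\|^2,\qquad H=\sum_{|S|>r}b_S^2\Big(\|\nu(y_S)\|^2-2\langle\beta_S,\nu(y_S)\rangle\Big).$$

Set $\sigma=q_1=-\sum_lt_l$ and $\eta=\max_j[u_j]$. Let $\mathcal C$ be the set of tuples (7) with $zt_l\ge0$ for all $l$ and

$$|\sigma|\le\rho/2,\qquad\eta\le\delta,\qquad|\nu_k-1|\le\delta N_k\quad(0\le k\le r).\tag{10}$$

Let $\Omega\subset\mathcal C$ be the subset on which all inequalities in (10) are strict.

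**Lemma 5.** *On $\mathcal C$ the $t_l$ are distinct and nonzero, the $s_l$ are nonzero, and $\sigma\ge-\rho/20$. The set $\mathcal C$ is closed and $\Omega$ is open.*

*Proof.* The $t_l$ share a sign. Hence any monic factor $\tilde q$ of $q$, of degree $m$, has coefficients $|\tilde q_i|\le|\sigma|^i/i!$. Since $|\nu_{r-i}|\le2K^{2i}$,

$$|\nu(t^{r-m}\tilde q)-1|\le\delta+2\sum_{i\ge1}(K^2|\sigma|)^i\le2\delta.\tag{11}$$

Taking $\tilde q=q/(t-t_l)$ yields

$$s_l\,t_l\prod_{l'\ne l}(t_l-t_{l'})=z\,\nu(t\tilde q)\ne0.$$

This proves the claims about $s_l$ and $t_l$, and hence that $\Omega$ is open.

If $z<0$ then $\sigma>0$. If $z>0$ then $r=1$, and (8) and (11) give $|\sigma|\le2z\le\rho/20$.

Along a convergent sequence in $\mathcal C$, the numbers $s_l=\langle G_l,A\rangle$ converge, and $t,u$ are bounded by (10). The defining conditions pass to the limit along a subsequence, so $\mathcal C$ is closed. ∎

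Expanding the product $y_S$ gives, for $|S|=k$,

$$\|y_S-t^k\beta_S\|_N\le\big((1+\eta)^k-1\big)N_k\le2K\eta N_k.\tag{12}$$

In particular $\|y_S\|_N\le2N_k$ on $\mathcal C$.

**Lemma 6.** *On $\mathcal C$ we have $\|\nu(p)\|\le2\|p\|_N$ for every polynomial $p$, and*

$$|H-2\sigma W_{r+1}|\le\rho W_{r+1}/10.$$

*Proof.* For the first claim it suffices to show $|\nu_k|\le2N_k$. For $k\le r$ this follows from (10). For $k>r$ it follows by induction from (8), because $N_{k-i}\le\rho^{-i}N_k$ and

$$\sum_{i\ge1}|q_i|\rho^{-i}\le e^{1/2}-1<0.65.\tag{13}$$

Next, (8) gives

$$|\nu_{r+1}+\sigma|\le\delta|\sigma|+2\sum_{i\ge2}|\sigma|^iK^{2(i-1)}\le\delta\rho.$$

Together with (12), this gives $\|\nu(y_S)+\sigma\beta_S\|\le5K\delta\rho$ for $|S|=r+1$. For all $|S|>r$ we have $\|\nu(y_S)\|\le4\rho^{|S|-r}$. Since $W_{r+1+i}\le K^{3i}W_{r+1}$,

$$|H-2\sigma W_{r+1}|\le\rho W_{r+1}\Big(10K\delta+16\rho+24\sum_{i\ge1}(K^3\rho)^i\Big)\le\rho W_{r+1}/10.\qquad∎$$

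### 3.3. Stability Transverse to the Curve

When $u=0$, all terms are multiples of points on the curve $\bigotimes_j(a_j+tb_j\beta_j)$. We now show that $D$ controls every departure from this curve. The estimate is uniform as the $t_l$ coalesce and the $s_l$ diverge.

**Lemma 7.** *Let $\gamma=\sqrt{D/W_r}$. On $\mathcal C$ we have $\eta\le K^{11}\gamma$ and $|\nu_k-1|\le K^{11}\gamma N_k$ for $k\le r$.*

*Proof.* Write $e(S)=\|\nu(y_S)-\beta_S\|$. Fix $j$ and $0\le k<r$, and let $I=\{1,\dots,d\}\setminus\{1,j\}$. Note that $|I|\ge d-2\ge k$.

For $S\subseteq I$ with $|S|=k$, let $f_S=\prod_{i\in S}\langle\beta_i,y_i\rangle$. Contracting with the vectors $\beta_i$ and using $\langle\beta_1,y_1\rangle=t$ gives

$$\|\nu(y_jf_S)-\beta_j\|\le e(S\cup\{j\}),\qquad|\nu(tf_S)-1|\le e(S\cup\{1\}).$$

Since $tu_j=y_j-t\beta_j$, it follows that

$$\sum_{S\subseteq I,\ |S|=k}b_S^2\|\nu(tf_Su_j)\|^2\le4K^2D.$$

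By the ratio bounds following (5), deleting one direction reduces $W_k$ by a factor of at most $1+K^5$, provided at least $k$ directions remain. The weights $b_S^2$ in the last sum therefore total at least $W_{k+1}/(2K^{13})$. So some $S$ satisfies

$$\|\nu(tf_Su_j)\|\le K^8\gamma N_{k+1}.$$

As in (12), $\|tf_S-t^{k+1}\|_N\le2K\eta N_{k+1}$. Lemma 6 then gives

$$\Big\|\sum_{i<r}u_{ji}\nu_{k+1+i}\Big\|=\|\nu(t^{k+1}u_j)\|\le(K^8\gamma+4K\eta^2)N_{k+1}.$$

In this sum, replace $\nu_{k+1+i}$ by $1$ if $k+1+i\le r$, and by $0$ otherwise. By (10), Lemma 6, and the two inequalities in (6), each moment changes by at most $\delta N_{k+1}/N_{r-i}$. The sum thus changes by at most $\delta\eta N_{k+1}$. With $m=r-1-k$ we obtain

$$\Big\|\sum_{i\le m}u_{ji}\Big\|\le(K^8\gamma+5K\delta\eta)N_{r-m}\qquad(0\le m<r).$$

Subtracting consecutive partial sums and using $N_{r-m+1}\le N_{r-m}$ gives

$$\|u_{jm}\|/N_{r-m}\le2(K^8\gamma+5K\delta\eta).$$

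Sum over $m$ and maximize over $j$ to get $\eta\le2K^9\gamma+10K^2\delta\eta$. Hence $\eta\le4K^9\gamma$.

Finally, for each $k\le r$ some $S$ of size $k$ has $e(S)\le\sqrt{D/W_k}\le\gamma N_k$. By (12) and Lemma 6,

$$|\nu_k-1|\le(\gamma+4K\eta)N_k\le K^{11}\gamma N_k.\qquad∎$$

### 3.4. The Barrier

**Lemma 8.** *The set $\Omega$ is nonempty, and*

$$E\ge\inf_{\mathcal C}E+z^2K^{-42r}\quad\text{on }\mathcal C\setminus\Omega.\tag{14}$$

*On all of $\mathcal C$,*

$$E\ge z^2\Big(\sum_{k>r}W_k-\frac\rho5W_{r+1}\Big)\ge\|B\|^2-2z^2K^{3r}.\tag{15}$$

*Proof.* Choose distinct numbers $x_1,\dots,x_r$ with product $-z$ and $|x_l|\le2|z|^{1/r}$, all positive if $z<0$. Set $t_l=x_l/(x_l-1)$ and $u=0$. Then $zt_l>0$ and $|\sigma|\le4r|z|^{1/r}\le\rho/10$.

Let $L_0,\dots,L_r$ be the Lagrange basis for the nodes $0,t_1,\dots,t_r$, and set $s_l=zL_l(1)$. Since $L_0(1)=q(1)/q(0)=-1/z$, we have $\nu(p)=p(1)$ whenever $\deg p\le r$. This point lies in $\Omega$ and has $D=0$. By Lemma 6 it satisfies

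$$D+H\le0.3\,\rho W_{r+1}.$$

Lemmas 5 and 6 give $H\ge-0.2\,\rho W_{r+1}$ throughout $\mathcal C$. With (9), $\|B\|^2=z^2\sum_kW_k$, and $W_k\le K^{3k}$, this proves (15).

On $\mathcal C\setminus\Omega$ some inequality in (10) is an equality. If it is the first, then $\sigma=\rho/2$ and $H\ge0.9\,\rho W_{r+1}$. Otherwise Lemma 7 gives

$$D\ge K^{-22}\delta^2W_r\ge\rho W_{r+1}.$$

In both cases $D+H\ge0.8\,\rho W_{r+1}$. The gap in $E$ is therefore at least $z^2\rho W_{r+1}/2$. Since $W_{r+1}\ge K^{-2(r+1)}$, this proves (14). ∎

### 3.5. Absence of Stationary Points

**Lemma 9.** *Let $r\ge2$. Through every point of $\Omega$ there is a smooth curve of factors whose derivative at that point satisfies $\dot E\ge z^2K^{-4r}$ and $\|\dot\nu(p)\|\le7\|p\|_N/\rho$ for all $p$.*

*Proof.* Hold $u$ and $\nu_0,\dots,\nu_{r-1}$ fixed. Move $q$ along the line with

$$\dot q_1=1,\qquad\dot q_r=-\frac{z\nu_{r-1}}{1+z\nu_0},\qquad\dot q_i=0\text{ otherwise}.$$

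Since $|z\nu_0|\le2|z|K^{2r}\le1/2$, we have $|\dot q_r|\le4K^2|z|$.

The roots of $q$ are real and simple, so for a short time they remain real and vary smoothly. The $s_l$ are then determined by a Vandermonde system. Our choice of $\dot q_r$ preserves the first relation in (8) with the original value of $\nu_r$, so $\nu_r$ is also constant.

For $k>r$, differentiating (8) gives

$$\dot\nu_k=-\nu_{k-1}-\dot q_r\nu_{k-r}-\sum_{i=1}^rq_i\dot\nu_{k-i}.$$

Here $|\nu_{k-1}|\le2N_k/\rho$ and $|\dot q_r\nu_{k-r}|\le8K^2|z|\rho^{-r}N_k\le N_k$. Induction with (13) gives $|\dot\nu_k|\le7N_k/\rho$, which is the second claim. The case $k=r+1$ also gives $|\dot\nu_{r+1}+1|\le2\delta$.

We next bound $\dot D$. Let $|S|=k\le r$. Only the part of $y_S$ of degree above $r$ contributes to $\dot\nu(y_S)$. When the product $y_S$ is expanded one factor at a time starting from $t^k$, each such monomial crosses degree $r$ at some step. There the second inequality in (6) applies. This part of $y_S$ thus has $N$-norm at most $K^2\rho\cdot2K\delta N_k$, and

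$$\|\dot\nu(y_S)\|\le14K^3\delta N_k.$$

By (10) and (12), $\|\nu(y_S)-\beta_S\|\le5K\delta N_k$. Therefore

$$|\dot D|\le140K^4\delta^2\sum_{k\le r}W_kN_k^2\le140K^9\delta^2W_{r+1}\le W_{r+1}/4.$$

It remains to bound

$$\dot H=2\sum_{|S|>r}b_S^2\langle\nu(y_S)-\beta_S,\dot\nu(y_S)\rangle.$$

For $|S|=r+1$ we have $\|\dot\nu(y_S)+\beta_S\|\le15K\delta$ and $\|\nu(y_S)\|\le4\rho$. These sets contribute at least $\frac32W_{r+1}$.

For $|S|=r+1+i$ with $i\ge1$ we have $\|\dot\nu(y_S)\|\le14\rho^i$. These sets contribute at most $56\sum_{i\ge1}(K^3\rho)^iW_{r+1}\le W_{r+1}/4$ in absolute value.

Altogether $\dot E\ge z^2W_{r+1}\ge z^2K^{-4r}$. ∎

For the next section we record that the blocks of $U=A-\sum_lG_l$ decay rapidly. Since $b_S\le K^{|S|}$ and $N_k\le\rho^{k-r}$, Lemmas 6 and 9 give

$$\|U_S\|,\ \|\dot U_S\|\le14|z|\rho^{-r-1}(K\rho)^{|S|}\le|z|K^{111r}K^{-36|S|}.\tag{16}$$

The bound on $U$ holds on all of $\mathcal C$, including when $r=1$.

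## 4. Analysis with a Target of General Rank

Let $T=T_0+\dots+T_{R-1}$ with $R\ge2$ and each $T_m$ nonzero and separable. We leave $T_0$ unfitted and place a cluster of $r_m$ terms near each other $T_m$.

Let $\phi_j^{mm'}\in[0,\pi/2]$ be the angle between the lines spanned by the $j$th factors of $T_m$ and $T_{m'}$. Set

$$\kappa_{mm'}=\prod_j\cos\phi_j^{mm'},\qquad\kappa_*=\min_{m\ge1}\kappa_{0m},\qquad z_m=\frac{\langle T_0,T_m\rangle}{\|T_m\|^2}.$$

Let $W_k^{(m)}$ be the sum (3) formed with $b_j=\tan\phi_j^{0m}$.

**Theorem 10.** *Let $K\ge\max(d,R,100)$ and $1\le r_m\le n\le d-1$ for $m=1,\dots,R-1$, with $r=\sum_mr_m\ge R$. Suppose that*

1. *$\cos\phi_j^{mm'}\ge1/K$ and $\sin\phi_j^{mm'}\ge1/K$ for all $j$ and all $m\ne m'$;*
2. *for $m\ge1$ we have $|z_m|\le K^{-40n}$, and $z_m<0$ whenever $r_m\ge2$;*
3. *$W_k^{(m)}\le KW_{r_m}^{(m)}$ for $m\ge1$ and $k\le r_m$;*
4. *$\kappa_{0m}\kappa_{0m'}\kappa_{mm'}\le K^{-270n}\kappa_*^2$ for all distinct $m,m'\ge1$.*

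*Then the error (1) has a trap on which*

$$E\ge\|T_0\|^2\Big(1-3K^{3n}\sum_{m\ge1}\kappa_{0m}^2\Big).\tag{17}$$

*Proof.* Scale so that $\|T_0\|=1$. For each $m\ge1$, apply section 3 to $A=T_m/\|T_m\|$ and $B=T_0/\|T_m\|$ with $r_m$ terms, and then multiply by $\|T_m\|$. This gives sets $\Omega_m\subset\mathcal C_m$. In (14)–(16) and Lemma 9 the prefactor $|z|$ becomes $|z_m|\|T_m\|=\kappa_{0m}$.

Let $U_m$ be $T_m$ minus the sum of its cluster, and let $E_m=\|T_0+U_m\|^2$. On $\mathcal C=\prod_m\mathcal C_m$ we have

$$E=\sum_{m\ge1}E_m-(R-2)+X,\qquad X=\sum_{m\ne m'}\langle U_m,U_{m'}\rangle.\tag{18}$$

We first bound the coupling $X$. Let $P_S$ and $P'_{S'}$ be the orthogonal projections onto the blocks associated with $T_m$ and $T_{m'}$. Both are tensor products of projections, so

$$\|P_SP'_{S'}\|\le\prod_{j\notin S\cup S'}\cos\phi_j^{mm'}.$$

Sum over $S$ and $S'$ using (16), and write $\theta=K^{-36}$. By assumptions 1 and 4,

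$$|\langle U_m,U_{m'}\rangle|\le\kappa_{0m}\kappa_{0m'}K^{222n}\prod_j\big(\cos\phi_j^{mm'}+2\theta+\theta^2\big)\le2K^{-48n}\kappa_*^2.$$

The same bound holds with $\dot U_m$ in place of $U_m$. Set $\Delta=K^{-42n}\kappa_*^2$. Then $|X|\le\Delta/4$ on $\mathcal C$, and $|\dot X|\le\Delta/4$ when one cluster moves as in Lemma 9.

Let $e=\sum_m\inf_{\mathcal C_m}E_m-(R-2)$ and define

$$\mathcal V=\mathcal C\cap\{E<e+\Delta/2\}.$$

This set is nonempty by (18). If some cluster lies in $\mathcal C_m\setminus\Omega_m$, then (14) and (18) give $E\ge e+3\Delta/4$. Hence $\mathcal V=\big(\prod_m\Omega_m\big)\cap\{E<e+\Delta/2\}$, which is open. Its terms are nonzero by Lemma 5.

Since $r\ge R$, some $r_m$ is at least $2$. Moving that cluster as in Lemma 9 gives

$$\dot E\ge\kappa_*^2K^{-4n}-\Delta/4>0.$$

So $\mathcal V$ has no stationary point and is a trap. Finally, (17) follows from (15) and (18). ∎

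For $R=2$ assumption 4 is vacuous, and we can return to the model problem of [6].

**Corollary 11.** *Let $T$ be the rank-2 tensor (2).*

1. *Fix $d\ge3$ and any angles $\phi_j\in(0,\pi/2)$. For all $\zeta<0$ close enough to zero and every $2\le r\le d-1$, there is a trap on which $E\ge\frac12\zeta^2\prod_j\sin^2\phi_j$.*
2. *Fix $\phi\in(0,\pi/2)$ and $\zeta\in[-1,0)$, and let $\phi_j=\phi$. There is $c_\phi>0$ such that, for large $d$ and every $2\le r\le c_\phi d/\log d$, there is a trap on which $E\ge(1-o(1))\|T\|^2/(1+\zeta^2)$.*

*Proof.* For part 1, let $T_0$ be the second term of (2). Choose $K$ large in terms of $d$ and the angles, and then take $z_1=\zeta\prod_j\cos\phi_j$ small. The error bound follows from the first inequality in (15), since $z_1^2W_d=\zeta^2\prod_j\sin^2\phi_j$.

For part 2, let $T_0$ be the first term, and take $K=d$ and $n=r$. Then $\kappa_{01}=\cos^d\phi$ and $z_1=\kappa_{01}/\zeta$. The numbers $W_k=\binom dk\tan^{2k}\phi$ are nondecreasing for $k\le(d+1)\sin^2\phi$. For small $c_\phi$, Theorem 10 therefore applies and (17) gives $E\ge1-o(1)$. Also $\|T\|^2\to1+\zeta^2$. ∎

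**Remark 12.** The limit $r\le d-1$ is exact for this construction. For $r=d$, the interpolating point in the proof of Lemma 8 matches every block of $T$ and has zero error.

## 5. Analysis with Random $T$

We now verify the assumptions of Theorem 10 for a random target. Below, $c_1$ and $C_1$ denote positive absolute constants.

*Proof of Theorem 1.* Let $\xi$ be the absolute inner product of two independent uniform unit vectors in $\mathbb R^M$. It has the law of the absolute value of one coordinate of such a vector. Thus $\mathbb E\,\xi^2=1/M$ and

$$\mathbb P(\xi<x)\le C_1\sqrt M\,x,\qquad\mathbb P\big(\sqrt{1-\xi^2}<x\big)\le C_1\sqrt M\,x.$$

Take $K=(MRd)^4$. By a union bound, assumption 1 fails with probability $O(1/(MRd))$.

Let $\mu=-\mathbb E\log\xi$. Jensen's inequality gives $\mu\ge\frac12\log M$. The bounds above show that $\log(\sqrt M\xi)$ has exponential tails, uniformly in $M$. By Bernstein's inequality, each pair $m\ne m'$ satisfies

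$$e^{-1.1\mu d}\le\kappa_{mm'}\le e^{-0.9\mu d}\tag{19}$$

except with probability $2M^{-c_1d}$.

We also have $\mathbb P(\xi^2>1/2)\le\min(1/2,2/M)$. By Chernoff's bound, each $m\ge1$ has $\tan\phi_j^{0m}\ge1$ in at least $d/3$ directions, except with probability $M^{-c_1d}$.

The hypothesis gives $(MRd)^2\le M^{cd}$. For $c\le c_1/2$, all of these events therefore hold together with probability $1-O(1/(MRd))$. Assume that they do.

For $c\le1/4320$ we have $n\le d/6$ and $K^{270n}\le e^{\mu d/2}$. Given $r$ in the stated range, choose $r_m\in\{1,\dots,n\}$ with sum $r$, taking $r_m=1$ whenever $\langle T_0,T_m\rangle>0$.

- Assumption 2 holds because $|z_m|=\kappa_{0m}\le e^{-0.9\mu d}\le K^{-40n}$.
- Assumption 3 holds because (5) gives $(k+1)W_{k+1}^{(m)}\ge(d/3-k)W_k^{(m)}$, so $W_0^{(m)}\le\dots\le W_n^{(m)}$.
- Assumption 4 follows from (19), since $e^{-2.7\mu d}\le K^{-270n}e^{-2.2\mu d}$.

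Theorem 10 now gives a trap on which

$$E\ge1-3RK^{3n}e^{-1.8\mu d}\ge1-e^{-\mu d}\ge1-M^{-d/2}.\qquad∎$$
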